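\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\goods}{\mathcal{G}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\maxUt}{\textsc{maxUt}}
\newcommand{\eps}{\varepsilon}

\title{A Subquadratic Price of EF1\\ in Fair Division with Additive Valuations and Social Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible goods to $n$ agents, each of whom has an additive valuation and an additive social impact function. Flammini, Greco, and Varricchio showed that some complete allocation is envy-free up to one good ($\EF1$) and approximates the maximum social impact within $O(n^2)$, while no factor below $n$ can be guaranteed. We show that the quadratic bound is not tight, by giving a polynomial-time $O(n^2\log\log n/\log n)$-approximation subject to $\EF1$. When the agents' values are integers between $0$ and $V$, we obtain an $O(nV^4\log^3 n)$-approximation, which for fixed $V$ is optimal up to a polylogarithmic factor. For arbitrary additive valuations, we also obtain an $O(n/\eps)$-approximation subject to the weaker requirement of $(1-\eps)$-$\EF1$. Whether exact $\EF1$ always admits a linear approximation remains open.
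\end{abstract}

\section{Introduction}
Fair division asks how to share resources among agents with different preferences. For indivisible goods, the standard requirement is \emph{envy-freeness up to one good} ($\EF1$)~\cite{lipton,budish}: any envy towards a bundle must disappear once a single good is removed from it. An $\EF1$ allocation always exists, so it is natural to ask which other objectives can be pursued along with it.

One such objective is the benefit to people outside the division. The value of a piece of equipment to the public, for instance, depends on who operates it, and may be unrelated to how much the recipient wants it. Flammini, Greco, and Varricchio~\cite{fgv} model this by giving each agent a second function, her \emph{social impact}. They study the \emph{Price of Fairness} (PoF), the worst-case ratio between the maximum total impact and the maximum total impact of a fair allocation. For $\EF1$ and $n$ additive agents, they place the PoF between $n$ and $O(n^2)$. In this paper, we improve the upper bound.

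\paragraph{Our Contribution.}
Table~\ref{tab} summarizes the results. Throughout, valuations and social impacts are non-negative and additive, and all goods must be allocated. Our algorithms are deterministic and run in polynomial time.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
Price of & $\EF1$ & $\EF1$, values in $\{0,\dots,V\}$ & $(1-\eps)$-$\EF1$\\
\hline
UB in \cite{fgv} & $O(n^2)$ & $O(n^2)$ & $O(n^2)$\\
New UB & $O\big(\frac{n^2\log\log n}{\log n}\big)$ {\footnotesize(Thm.~\ref{thm:main})}
& $O(nV^4\log^3n)$ {\footnotesize(Thm.~\ref{thm:int})}
& $O(n/\eps)$ {\footnotesize(Thm.~\ref{thm:eps})}\\
LB & $n$ & $n$ & $n$\\
\hline
\end{tabular}
\caption{Upper (UB) and lower (LB) bounds on the PoF. The middle column restricts only the valuations, not the social impacts.}
\label{tab}
\end{table}

Our main result is that the price of $\EF1$ is $o(n^2)$ for all additive valuations. The gain is a factor of order $\log n/\log\log n$, so it does not close the gap. For bounded integer values, such as approvals or star ratings, we close the gap up to a polylogarithmic factor. That bound is polynomially better than $n^2$ whenever $V\le n^{c}$ for a constant $c<1/4$. Finally, for every fixed $\eps\in(0,1)$, the price of $(1-\eps)$-$\EF1$ is $\Theta(n)$.

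The two results for exact $\EF1$ share one idea. We set aside a structured set of goods and divide the rest by repeated weighted matchings. Only then, using the dual prices of these matchings, do we decide which agents receive socially valuable goods. A group of agents selected in advance absorbs the set-aside goods that this decision leaves unused.

\paragraph{Related Work.}
The closest work is~\cite{fgv}, whose Theorem~4 is, to our knowledge, the best earlier bound in terms of $n$. That paper also obtains the factor $n$ for ordered valuations, for $\EF2$, and for epistemic $\EF1$. It identifies the $n$ socially best goods of each agent as the bottleneck, and we start from the same decomposition. Earlier, Bu et al.~\cite{bu} studied the same objective as the efficiency of an allocator. They gave an $m$-approximation for $m$ goods and a $2$-approximation for two agents. Deligkas et al.~\cite{deligkas} studied the complexity of deciding whether some allocation of maximum impact is fair. When social impacts coincide with normalized valuations, the price of $\EF1$ is $\Theta(\sqrt n)$~\cite{bei,barman}.

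Several of our tools are known. We use the algorithm of Biswas and Barman~\cite{biswas} for categories of goods, the iterated matchings of Brustle et al.~\cite{brustle}, and the assignment prices of Shapley and Shubik~\cite{shapley}. Running two picking phases in opposite orders is familiar from~\cite{biswas,aziz}, and Lemma~\ref{lem:sep} uses region growing in the style of Leighton and Rao~\cite{leighton}.

\section{Preliminaries}
Let $[t]=\{1,\dots,t\}$. There are a set $\agents=[n]$ of agents, with $n\ge2$, and a set $\goods$ of goods. Agent $i$ has an additive valuation $v_i:2^\goods\to\mathbb R_{\ge0}$. An allocation $(A_1,\dots,A_n)$ is a partition of $\goods$, while a \emph{partial} allocation may leave goods out. Each agent breaks ties between goods in a fixed way. We write
\[
v_i^-(A)=v_i(A)-\max_{g\in A}v_i(g),\qquad v_i^-(\emptyset)=0 .
\]
An allocation is $\alpha$-$\EF1$ if $v_i(A_i)\ge\alpha\, v_i^-(A_j)$ for all $i,j$, and it is $\EF1$ if this holds with $\alpha=1$. For disjoint $X$ and $Y$ we have
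\begin{equation}\label{eq:split}
v_i^-(X\cup Y)\le v_i^-(X)+v_i(Y).
\end{equation}
Thus, if bundles consist of two parts, $i$ is $\EF1$ towards $j$ whenever she is $\EF1$ on one part and has no envy on the other. We will use this repeatedly, together with the following consequence of greedy coloring.

\begin{fact}\label{fact:color}
A digraph with all out-degrees at most $d$, or all in-degrees at most $d$, can be partitioned in polynomial time into at most $2d+1$ independent sets.
\end{fact}

The four lemmas of this section are variants of known arguments. They are proved in the appendix.

\paragraph{Round-Robin.}
In each round of \emph{round-robin} (RR), the agents pick their favorite remaining good in a fixed order, which is $1,\dots,n$ unless stated otherwise. An agent weakly prefers her pick to every good picked later or never. Consequently, the outcome is $\EF1$ and nobody envies an agent who comes later in the order.

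\begin{lemma}\label{lem:complete}
Suppose that a partial allocation is $\EF1$ and that, in some order of the agents, nobody envies a later agent. Then it can be completed to an $\EF1$ allocation in polynomial time, without moving any allocated good.
\end{lemma}

\begin{lemma}[cf.~\cite{biswas}]\label{lem:cat}
Let the bundles $(X_b)_{b\in U}$ be $\EF1$ among the agents of $U\subseteq\agents$. Let $C_1,\dots,C_r$ be disjoint sets, called categories, of $|U|$ further goods each. In polynomial time we can divide all these goods into bundles $(A_b)_{b\in U}$ that are $\EF1$ among $U$, each consisting of one set $X_{b'}$ and one good of every category, so that
$v_b(A_b)\ge v_b(X_b)+\sum_{t}\min_{g\in C_t}v_b(g)$ for all $b\in U$.
\end{lemma}

\paragraph{Matching in Blocks.}
We also use a version of RR in which a \emph{block} of agents picks simultaneously, through a maximum-weight matching.

\begin{lemma}\label{lem:match}
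Given a set $F$ of goods, an ordered partition of $\agents$ into blocks, and weights $\lambda_i>0$, we can compute in polynomial time a partition $(X_i)_{i\in\agents}$ of $F$, surpluses $\sigma_i$, and prices $\pi_i$ such that:
\begin{enumerate}
\item[(a)] $v_i(X_i)\ge v_i^-(X_j)+\sigma_i$ for all $i\ne j$;
\item[(b)] $v_i(X_i)\ge v_i(X_j)+\sigma_i$ if $j$ is in a later block than $i$;
\item[(c)] $\lambda_i\,(v_i(X_j)-v_i(X_i))\le\pi_j-\pi_i$ if $i$ and $j$ are in the same block;
\item[(d)] $0\le\pi_i\le\lambda_i\sigma_i$ and $\sigma_i\le\max_{g\in\goods}v_i(g)$.
\end{enumerate}
\end{lemma}

After applying Lemma~\ref{lem:match}, we order the agents by block and, inside each block, by non-increasing price. We denote this order by $\prec$. By (b) and (c),
\begin{equation}\label{eq:order}
i\prec j\quad\Longrightarrow\quad v_i(X_i)\ge v_i(X_j).
\end{equation}

\paragraph{Social Impact.}
Agent $i$ also has an additive social impact function $s_i:2^\goods\to\mathbb R_{\ge0}$. The \emph{welfare} of an allocation is $\sum_i s_i(A_i)$. As in~\cite{fgv}, \maxUt\ is the problem of maximizing it, and $\opt$ is its maximum over all allocations.

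For each good $g$ we fix an \emph{owner} $i$ maximizing $s_i(g)$, and we call this maximum the \emph{weight} $w(g)$. Hence $\opt=w(\goods)$. A \emph{pool} is a set of goods of which every agent owns at most $n$. An allocation \emph{serves} agent $j$ from a pool $Q$ if $A_j$ contains a good of $Q$ owned by $j$.

Let $\Delta$ be the pool formed by the $n$ heaviest goods of each owner (all her goods, if she has fewer), and let $\delta=w(\Delta)$. We assume $\delta>0$, since otherwise $\opt=0$.

\begin{lemma}[cf.~\cite{bu,fgv}]\label{lem:reduce}
In polynomial time we can compute an $\EF1$ allocation of welfare at least $\max_g w(g)$, and an $\EF1$ allocation of welfare at least $(\opt-\delta)/n$.
\end{lemma}

Therefore, a fair allocation of welfare at least $\delta/\beta$ yields an $(n+\beta)$-approximation to $\opt$: we return the better of it and the second allocation of the lemma.

\section{Impossibility Results}
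The lower bound of $n$ from~\cite{fgv} holds in all our settings. Take $n$ goods, each valued $1$ by everybody, with impact $1$ for agent~1 and $0$ for the others. For any $\alpha>0$, an $\alpha$-$\EF1$ allocation gives one good to each agent, so its welfare is $\opt/n$.

As observed in~\cite{fgv}, giving every agent her heaviest good would yield a linear approximation. However, $\EF1$ may forbid doing so for even two agents. The special goods below also appear in the reductions of~\cite{deligkas}.

\begin{proposition}
There is an instance with binary valuations and distinct goods $g_1,\dots,g_n$ such that, in every $\EF1$ allocation, at most one agent $i$ receives $g_i$.
\end{proposition}
\begin{proof}
Take $n+1$ goods. Let $v_i(g_i)=0$ and let all other values be $1$. Suppose that $g_i\in A_i$ and $g_j\in A_j$ with $i\ne j$. If $A_i=\{g_i\}$, then every other bundle has at most one good, which is impossible. So $A_i$, and likewise $A_j$, has at least two goods, and some agent $p$ receives nothing. For $p$ to be $\EF1$, both $A_i$ and $A_j$ must contain $g_p$, a contradiction.
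\end{proof}

Our algorithms therefore exploit the fact that many agents need to be served only when the relevant pool is large.

\section{Approximating \maxUt\ subject to fairness}
We first consider arbitrary additive valuations, then bounded integer values, and finally approximate $\EF1$.

\subsection{An $o(n^2)$-approximation subject to $\EF1$}

\begin{theorem}\label{thm:main}
For additive valuations and social impacts, an $\EF1$ allocation that is an $O(n^2\log\log n/\log n)$-approximation to $\opt$ can be computed in polynomial time.
\end{theorem}

We say that agent $b$ is \emph{$M$-flat} on a set $Q$ if $\min_{g\in Q}v_b(g)\ge(1-1/M)\max_{g\in Q}v_b(g)$. The proof has two parts. The first either serves many agents directly or finds many flat agents. The second uses the flat agents to serve others.

\begin{proposition}\label{prop:dich}
Let $n$ be sufficiently large, $M=\lfloor n^{1/23}\rfloor$, and $k\in[M]$. Given a pool $Q$ with $|Q|\ge n^2/(2M)$, we can find in polynomial time either an $\EF1$ allocation serving $k$ agents from $Q$, or a set of $nM$ goods of $Q$ on which $M$ agents are $M$-flat.
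\end{proposition}

\begin{proposition}\label{prop:flat}
Let $k\ge1$, $B=2k^2$, $N=B+B^2+\dots+B^{2k}$, and $M\ge30N^2(16B)^{2k}$. Given a pool $Q$ of $nM$ goods on which $M$ agents are $M$-flat, we can find in polynomial time an $\EF1$ allocation serving $k$ agents from $Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\max_g w(g)\ge\delta/n^2$, Lemma~\ref{lem:reduce} handles bounded $n$. For large $n$, let $M=\lfloor n^{1/23}\rfloor$ and let $k$ be the largest integer satisfying the inequality of Proposition~\ref{prop:flat}. Its right-hand side is $k^{\Theta(k)}$, so $k=\Theta(\log n/\log\log n)$.

It suffices to reach welfare $k\delta/(2n^2)$. If some good has weight at least $k\delta/n^2$, we use Lemma~\ref{lem:reduce}. Otherwise, let $Q=\{g\in\Delta: w(g)\ge\delta/(2n^2)\}$. As $|\Delta|\le n^2$, we have $w(Q)\ge\delta/2$, and hence $|Q|\ge n^2/(2k)\ge n^2/(2M)$. The two propositions give an $\EF1$ allocation serving $k$ agents from $Q$, which has the required welfare.
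\end{proof}

\subsubsection*{Finding flat agents}

\begin{proof}[Proof of Proposition~\ref{prop:dich}]
Call an agent \emph{heavy} if she owns at least $n/(4M)$ goods of $Q$. Heavy agents own at least $n^2/(4M)$ goods in total, so there are at least $n/(4M)$ of them. Let $a=90M^5$, and let $\Top_i$ consist of the $1000nM^{10}$ goods of $Q$ that $i$ likes best. For distinct heavy agents, draw an arc $i\to j$ if $j$ owns more than $n/(8Ma)$ goods of $\Top_i$. The out-degrees are $O(M^{16})$. Since $n\ge M^{23}$ is large, Fact~\ref{fact:color} gives an independent set $P$ of $a$ agents.

We simulate the following process on $Q$ for $k$ \emph{epochs} of $T+1$ rounds each, where $T=9M^3$. In every round, each agent of $P$ in turn removes her $nM$ favorite remaining goods, which form her \emph{segment}. Then each of the $n$ agents in turn \emph{picks} her favorite remaining good. There are at most $10M^4$ rounds, and at most $1000nM^{10}$ goods are removed in total. Thus, all segments of $i$ lie in $\Top_i$. The \emph{level} of $i$ in a round is her least value for a good of her segment. It bounds her value for every good removed later or never.

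At most $10nM^4$ goods are picked, so at most $80M^5$ agents own more than $n/(8M)$ picked goods. Every other $j\in P$ owns a good $g_j\in Q$ that is not picked and lies outside $\Top_i$ for all $i\in P\setminus\{j\}$. If $k$ of these agents have $g_j\in\Top_j$, we give each of them $\{g_j\}$. They envy nobody, and Lemma~\ref{lem:complete} applies. Otherwise, there is a set $P'\subseteq P$ of at least $9M^5$ agents whose good $g_j$ is never removed. We distinguish two cases.

\medskip\noindent\textbf{Case 1)} \emph{There are $j_1,\dots,j_k\in P'$ such that, in every epoch, the last level of each is at most half of her first level.}

Give $j_e$ the good $g_{j_e}$ and one good of her first segment in epoch $e$. Give every other agent her pick from the very last round. Order the agents as $j_1,\dots,j_k$, followed by the others in picking order. Each bundle after that of $j_e$ has at most two goods, and she values each of them at most at her last level in epoch $e$. So nobody envies a later agent. Moreover, deleting one good from any bundle leaves nothing or a single good that was never removed. Hence the partial allocation is $\EF1$, and Lemma~\ref{lem:complete} applies.

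\medskip\noindent\textbf{Case 2)} \emph{There are no such agents.}

Then there are an epoch and a set $P''\subseteq P'$ of $2Mk$ agents whose last level in this epoch exceeds half of their first. Number its rounds $0,\dots,T$. Let $E_j^t$ and $f_j(t)$ be the segment and the level of $j$ in round $t$. For $j\in P''$, scale $v_j$ so that $f_j(0)=1$ and $f_j(T)>1/2$. Put $\eta=1/(4M)$. For distinct $i,j\in P''$, call round $t\in[T]$ \emph{low for $(j,i)$} if some $g\in E_i^t$ has $v_j(g)<f_j(t)-\eta$. Draw an arc $j\to i$ if fewer than $4Mk$ rounds are low for $(j,i)$.

Suppose that some $i$ has $M$ in-neighbors. Each such neighbor $j$ has fewer than $4M^2$ low rounds, and at most $2M$ rounds with $f_j(t-1)-f_j(t)>\eta$. So some round $t\in[T]$ is of neither kind for all $M$ of them. Each of them values all goods of $E_i^t$ in $[f_j(t)-\eta,f_j(t)+\eta]$. Since $f_j(t)>1/2$, they are $M$-flat on $E_i^t$, as desired.

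Otherwise, Fact~\ref{fact:color} gives an independent set $S\subseteq P''$ of size $k$. Each $i\in S$ receives $g_i$ and one good from each of $E_i^1,\dots,E_i^T$. For every other $j\in S$, we dedicate $4M$ of these rounds to $j$, and choose in them a good with $v_j(g)<f_j(t)-\eta$. The dedicated rounds can be chosen disjoint, since each pair has at least $4Mk$ low rounds. For distinct $i,j\in S$ we get
\[
v_j(A_i)\le\sum_{t=1}^{T}f_j(t-1)-4M\eta+f_j(T)=\sum_{t=1}^Tf_j(t)\le v_j(A_j).
\]
The agents outside $S$ receive their picks from rounds $1,\dots,T$. No agent of $S$ envies them, and among themselves they have the guarantees of RR. They are also $\EF1$ towards each $i\in S$, because a pick of round $t$ is weakly preferred to the goods of $E_i^{t+1}$, and a pick of round $T$ to $g_i$. Lemma~\ref{lem:complete} applies with $S$ first.
\end{proof}

\subsubsection*{Using flat agents}
We now prove Proposition~\ref{prop:flat}. We describe the algorithm in five phases, and then show that its output is $\EF1$. Each final bundle has two parts. The first comes from Lemma~\ref{lem:match}. The second, denoted $Y_p$ for agent $p$, consists of goods of $Q$. With $T=2N$, it is either \emph{short}, with $T$ goods, or \emph{long}, with $T+1$ goods.

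\paragraph{Phase 1: A reference run.}
Choose disjoint sets $U_0$ and $U_1$ of flat agents, with $|U_0|=4N^2$ and $|U_1|=N$, and let $U=U_0\cup U_1$. Simulate RR on $Q$ with all $n$ agents for $T+1$ \emph{stages} of $N+2$ rounds each. A good of $Q$ has stage $t$ if it is picked during stage $t$, and stage $\infty$ if it is not picked. A set is \emph{graded} if it can be listed so that its $t$-th good has stage at least $t$. Subsets of graded sets are graded.

Let $a_j$ be the value of agent $j$ for her last pick of stage~1. She values every good of a later stage at most $a_j$. Among the goods of stage $\infty$, discard those owned by $U$. Split those of each other owner $j$ according to whether $v_j(g)\le a_j/2$, and keep the larger part. Call the resulting set $H_0$. Then
\begin{equation}\label{eq:half}
|v_j(g)-v_j(h)|\le a_j/2\qquad\text{for all $g,h\in H_0$ owned by $j$.}
\end{equation}
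The run has at most $9N^2$ rounds and $|U|\le5N^2$, so $|H_0|\ge n(M-14N^2)/2\ge8nN^2(16B)^{2k}$.

\paragraph{Phase 2: A tree of candidates.}
We next select the agents who may be served.

\begin{lemma}\label{lem:tree}
We can find a set $P\subseteq\agents\setminus U$ of $N$ agents, partitioned into blocks of size $B$ that form a tree with $2k$ levels, in which every agent above the last level has her own child block. Each $j\in P$ has a stock $K_j\subseteq H_0$ of $6N^2$ goods that she owns, with favorite good $g_j$, and a threshold $\theta_j\ge0$, such that:
\begin{enumerate}
\item[(i)] $v_j(g_i)\le a_j-\theta_j$ for every other agent $i$ in the block of $j$;
\item[(ii)] $v_j(h)\ge a_j-\theta_j$ whenever $h\in K_i$ and $i$ is in the subtree rooted at the child block of $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build each block from a set $H\subseteq H_0$, starting with $H_0$ at the root. These sets shrink by a factor of at most $16B$ per level, so we always have $|H|\ge128BnN^2$.

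Call $g\in H$ \emph{eligible} if its owner is not yet in $P$ and ranks at least $6N^2-1$ of her own goods in $H$ below $g$. At most $nN+6nN^2\le|H|/2$ goods are not eligible. Let $H^{j}$ consist of the $\lfloor|H|/(8B)\rfloor$ goods of $H$ that $j$ likes best. From each eligible good, owned by $j$ say, draw arcs to the other eligible goods that are owned by $j$ or lie in $H^{j}$. The out-degrees are at most $|H|/(4B)-1$, so Fact~\ref{fact:color} gives an independent set of $B$ goods.

These goods are the $g_j$, and their owners form the block. The stock $K_j$ consists of $g_j$ and $6N^2-1$ goods of $H$ that $j$ owns and ranks below $g_j$. We set $\theta_j=a_j-\min_{h\in H^{j}}v_j(h)$ and build the child block of $j$ from $H^{j}$. Independence gives (i). Property (ii) holds because all stocks in this subtree lie in $H^{j}$.
\end{proof}

\paragraph{Phase 3: Dividing the other goods.}
Let $L=\agents\setminus(P\cup U)$. For $t\in[T+1]$, let $R_t$ be the set of the $N^2$ goods picked by $P$ in the first $N$ rounds of stage $t$. For $t\in[T]$, let $y_p^t$ be the pick of $p$ in round $N+1$ of stage $t$ if $p\in U_1$, and her pick in round $N+2$ of stage $t$ if $p\in L$. Each $p\in L$ receives $Y_p=\{y_p^1,\dots,y_p^T\}$.

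The \emph{reserve} consists of the sets $R_t$, the goods $y_p^t$ for $p\in U_1$, and the stocks. We pad it with further goods of $H_0$ until its size is exactly
\begin{equation}\label{eq:count}
T\,|P\cup U|+4N^2+N .
\end{equation}
This is possible: the unpadded size is $(T+1)N^2+TN+6N^3$, which is at most \eqref{eq:count} because $T=2N$, and \eqref{eq:count} is at most $17N^3\le|H_0|$.

Let $F$ contain all goods of $\goods$ that are neither in the reserve nor given to $L$. We apply Lemma~\ref{lem:match} to $F$. The agents outside $P$ form singleton blocks and come first: $L$ by decreasing index, then $U_1$ by decreasing index, then $U_0$. The blocks of $P$ follow, with parents before children. We set $\lambda_j=1/\theta_j$ if $j\in P$ and $\theta_j>0$, and $\lambda_j=1$ otherwise. This gives $X$, $\sigma$, $\pi$, and the order $\prec$.

\paragraph{Phase 4: Serving $k$ agents.}
Call $j\in P$ \emph{funded} if $\sigma_j\ge2k\theta_j$. We claim that there is a set $S\subseteq P$ of $k$ agents of one of the following kinds.
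\begin{description}
\item[Case A)] The agents of $S$ lie in one block, are consecutive in $\prec$, have positive thresholds, and have prices that differ by less than $1$.
\item[Case B)] Every $j\in S$ has $\sigma_j\ge a_j$.
\item[Case C)] Every $j\in S$ has $2k\theta_j\le\sigma_j<a_j$, and all later agents of $S$ lie in the subtree rooted at her child block.
\end{description}
Indeed, if some block has no funded agent, then its thresholds are positive and, by Lemma~\ref{lem:match}(d), its $2k^2$ prices lie in $[0,2k)$. This gives Case~A. Otherwise, we start at the root and repeatedly move to the child block of a funded agent. We meet $2k$ funded agents, and $k$ of them give Case~B or Case~C.

We fix such a set $S$ and its case. In Cases A and B, we immediately assign $g_j$ to each $j\in S$. A good of the reserve is \emph{free} while it is unassigned. We process $P$ in the reverse of the order $\prec$. At the turn of $p$, let $y_p^t$ be her favorite free good of $R_t$, for $t\in[T+1]$. Her \emph{short option} is $\{y_p^1,\dots,y_p^T\}$. For $J\subseteq S$, her \emph{$J$-option} is the long set consisting of $y_p^1,\dots,y_p^{T+1-|J|}$ and her favorite free good of $K_j$ for every $j\in J$.

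An agent $p\in P\setminus S$ takes the better of her short option and her $J_p$-option. The sets $J_p$ and the parts $Y_j$ of the agents $j\in S$ are as follows.
\begin{description}
\item[Case A)] $J_p=\emptyset$ if $p$ comes after $S$ in $\prec$, and $J_p=S$ otherwise. Also, $Y_j=\{y_j^1,\dots,y_j^T,g_j\}$.
\item[Case B)] $J_p=S$, and $Y_j=\{y_j^1,\dots,y_j^{T-1},g_j\}$.
\item[Case C)] For every $p\in P$, the set $J_p$ contains the agents of $S$ in the block of $p$ or in later blocks. Each $j\in S$ takes her $J_j$-option.
\end{description}
Every agent takes at most one good from each $R_t$ and from each stock, so all options exist. They are graded, and every agent of $S$ is served.

\paragraph{Phase 5: Absorbing the reserve.}
Let $d$ be the number of agents of $P$ with a short part. Let $U^*$ consist of $U_0$ and the last $d$ agents of $U_1$ in $\prec$. Each $p\in U_1\setminus U^*$ receives $Y_p=\{y_p^1,\dots,y_p^T\}$. By \eqref{eq:count}, exactly $(T+1)|U^*|$ goods remain free.

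For each $j\in S$, we form a category of $|U^*|$ free goods of $K_j$. There are enough of them, since $|U^*|\le 4N^2+N\le6N^2-N$. We sort the other free goods by stage and cut them into $T+1-k$ consecutive categories of size $|U^*|$. Each finite stage has at most $N^2+N\le|U^*|$ free goods, so the $t$-th of these categories contains only goods of stage at least $t$.

We apply Lemma~\ref{lem:cat} to $U^*$, the bundles $X_b$, and these $T+1$ categories. Each $b\in U^*$ receives a set $X_{b'}$ with $b'\in U^*$, and a long graded set $Y_b$ that meets $K_j$ for all $j\in S$. Every other agent $p$ receives $A_p=X_p\cup Y_p$. The allocation is complete, and all phases take polynomial time. The next lemma concludes the proof of Proposition~\ref{prop:flat}.

\begin{lemma}
The resulting allocation is $\EF1$.
\end{lemma}
\begin{proof}
\emph{Agents of $U^*$.} Let $b\in U^*$ and $\mu=\max_{g\in Q}v_b(g)$. Since $M\ge T+1$, flatness and Lemma~\ref{lem:cat} give
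\[
v_b(A_b)\ge v_b(X_b)+(T+1)(1-1/M)\mu\ge v_b(X_b)+T\mu .
\]
An agent $q$ before $U^*$ has a short part, so $v_b(Y_q)\le T\mu$, and Lemma~\ref{lem:match}(a) applies. An agent $q\in P$ has $v_b^-(Y_q)\le T\mu$, and \eqref{eq:order} applies. Inside $U^*$, Lemma~\ref{lem:cat} gives $\EF1$.

\medskip
\emph{Two bounds for the other agents.} The set $U^*$ is an interval of $\prec$ made of singleton blocks. Hence, permuting the sets $X_b$ inside $U^*$ does not affect the guarantees of Lemma~\ref{lem:match} for an agent $p\notin U^*$. For such an agent, let $\tau_p(r)=\sum_{t\le r}v_p(y_p^t)$.

Agent $p$ weakly prefers $y_p^t$ to every good of a later stage. For $p\in P$, this holds because one of her own $N$ picks in $R_t$ is still free at her turn. For the same reason, $v_p(y_p^1)\ge a_p\ge v_p(y_p^t)$ for $t\ge2$. Deleting the first good of a graded set, we obtain
\begin{equation}\label{eq:shift}
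v_p^-(Y)\le\tau_p(|Y|-1)\qquad\text{for every graded $Y$ with $1\le|Y|\le T+1$.}
\end{equation}
If $q\prec p$, then $p$ also weakly prefers $y_p^t$ to every good of stage $t$ in $Y_q$. For $p\notin P$, such a good was picked after $y_p^t$ in the reference run. For $p\in P$, it was either free in $R_t$ at her turn, or picked in the last two rounds of the stage. Therefore,
\begin{equation}\label{eq:dom}
v_p(Y)\le\tau_p(|Y|)\qquad\text{for all $q\prec p$ and $Y\subseteq Y_q$.}
\end{equation}

\emph{Agents outside $U^*\cup S$.} Such an agent $p$ has $v_p(Y_p)\ge\tau_p(T)$. By \eqref{eq:order} and \eqref{eq:shift}, she is $\EF1$ towards every $q\succ p$. For $q\prec p$, it suffices to show that $v_p(Y_q)\le v_p(Y_p)$. If $Y_q$ is short, this follows from \eqref{eq:dom}. If $Y_q$ is long, then $p\in P$. In all three cases, $Y_q$ contains, for each $j\in J_p$, a good of $K_j$ that was free at the turn of $p$. Applying \eqref{eq:dom} to the rest of $Y_q$ shows that $p$ weakly prefers her $J_p$-option to $Y_q$.

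\medskip
\emph{An agent $j\in S$ in Case A.} Here $v_j(Y_j)=\tau_j(T)+v_j(g_j)$, and agents $q\succ j$ are handled as above. If $q\prec j$ and $q\notin S$, then $Y_q$ is short or meets $K_j$. As $g_j$ is her favorite good of $K_j$, \eqref{eq:dom} gives $v_j(Y_q)\le v_j(Y_j)$. If $q\prec j$ and $q\in S$, then Lemma~\ref{lem:match}(c) gives $v_j(X_q)\le v_j(X_j)+\theta_j$. On the other hand, deleting $y_q^1$ and using Lemma~\ref{lem:tree}(i),
\[
v_j^-(Y_q)\le\tau_j(T)-v_j(y_j^1)+v_j(g_q)\le\tau_j(T)-\theta_j .
\]
Adding the two inequalities gives $\EF1$.

\medskip
\emph{An agent $j\in S$ in Case B.} Here $v_j(Y_j)=\tau_j(T-1)+v_j(g_j)$, and every long part meets $K_j$. For $q\succ j$, we apply \eqref{eq:shift} to $Y_q$, leaving out a good of $K_j$ if $Y_q$ is long. With \eqref{eq:split}, this gives $v_j^-(Y_q)\le v_j(Y_j)$. For $q\prec j$, \eqref{eq:dom} gives
\[
v_j(Y_q)\le\tau_j(T)+v_j(g_j)\le v_j(Y_j)+a_j\le v_j(Y_j)+\sigma_j,
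\]
and Lemma~\ref{lem:match}(a) covers the difference.

\medskip
\emph{An agent $j\in S$ in Case C.} Let $r=|J_j|$, and let $h$ be her good from $K_j$. If $r=1$, then $v_j(Y_j)\ge\tau_j(T)$, and the argument for agents outside $U^*\cup S$ applies. Suppose $r\ge2$. By Lemma~\ref{lem:tree}(ii),
\begin{align}
v_j(Y_j)&\ge\tau_j(T+1-r)+(r-1)(a_j-\theta_j)+v_j(h)\notag\\
&\ge\tau_j(T-1)+a_j-k\theta_j+v_j(h).\label{eq:pay}
\end{align}
In particular, $v_j(Y_j)\ge\tau_j(T)-\sigma_j$. There are four possibilities for the other agent $q$.
\begin{itemize}
\item If $q\prec j$ and $Y_q$ is long, then $j$ weakly prefers her $J_j$-option to $Y_q$, as shown above.
\item If $q\prec j$ and $Y_q$ is short, we combine \eqref{eq:dom} with Lemma~\ref{lem:match}(a).
\item If $q$ is in a later block, we combine \eqref{eq:shift} with Lemma~\ref{lem:match}(b).
\item If $q\succ j$ is in the block of $j$, then $Y_q$ is short or meets $K_j$. By \eqref{eq:half} and \eqref{eq:shift}, $v_j^-(Y_q)\le\tau_j(T-1)+v_j(h)+a_j/2$. Since $k\theta_j<a_j/2$, this is at most \eqref{eq:pay}, and \eqref{eq:order} applies.\qedhere
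\end{itemize}
\end{proof}

\subsection{A near-linear approximation for bounded integer values}
With integer values, envy smaller than $1$ is no envy at all. A single block can then replace the tree, and many more agents can be served.

\begin{theorem}\label{thm:int}
Suppose that valuations and social impacts are additive, and that $v_i(g)\in\{0,1,\dots,V\}$ for all $i$ and $g$, where $V\ge1$. Then an $\EF1$ allocation that is an $O(nV^4\log^3n)$-approximation to $\opt$ can be computed in polynomial time.
\end{theorem}

\begin{proposition}\label{prop:int}
There is an absolute constant $C$ such that, for these valuations, given $k\ge1$ and a pool $Q$ with $|Q|\ge CknV^4\log^2n$, we can find in polynomial time an $\EF1$ allocation serving $k$ agents from $Q$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Let $w_1\ge w_2\ge\cdots$ be the weights in $\Delta$. Since $\sum_{t\le n^2}1/t\le1+2\ln n$, some $t$ satisfies $tw_t\ge\delta/(1+2\ln n)$. Let $\beta=CnV^4\log^2n$. If $t\ge\beta$, we serve $\lfloor t/\beta\rfloor$ agents from the $t$ heaviest goods of $\Delta$. Otherwise, we use the first allocation of Lemma~\ref{lem:reduce}. In both cases, the welfare is at least $tw_t/(2\beta)$.
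\end{proof}

The rest of this subsection proves Proposition~\ref{prop:int}. We reset the parameters to
\begin{gather*}
N=k(V+1),\qquad u=2N,\qquad T=NV,\qquad r=\lceil\log_2u\rceil,\\
\rho=N+V\lceil u\ln(2uNV)\rceil,\qquad \omega=\lfloor|Q|/(4Vn)\rfloor .
\end{gather*}
As $|Q|\le n^2$, we have $r=O(\log n)$ and $\rho=O(kV^2\log n)$. For $C$ large enough,
\begin{equation}\label{eq:par}
n\ge\omega\ge128(r+1)\rho\ge256u\qquad\text{and}\qquad\omega\ge2V(2T+2).
\end{equation}

\paragraph{Phase 1: Steady agents.}
Simulate RR on $Q$. An agent is \emph{steady} in an interval of rounds if she has the same value for all her picks in it. The value of her picks drops at most $V$ times. So, among any $2V$ disjoint intervals, she is steady in at least half.

It follows that there is a window of $2\omega$ rounds in which a set $W$ of at least $n/2$ agents is steady. Let $Z$ be the set of their picks in the second half of the window, and let $D_j$ be the set of goods of $Z$ owned by $j$. Since $|Z|\ge n\omega/2$, the agents with $|D_j|\ge\omega/4$ own at least $n\omega/4$ goods of $Z$. Averaging again, the first half of the window contains an interval $I$ of $2T+2$ rounds such that those of them who are steady in $I$ own at least $n\omega/8$ goods of $Z$.

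For an agent $p$ steady in $I$, let $\ell_p$ be the value of her picks in $I$, and let $Z_p=\{g\in Z:v_p(g)=\ell_p\}$. She values every good picked after the first round of $I$ at most $\ell_p$. In particular, she values the goods of $Z\setminus Z_p$ at most $\ell_p-1$.

If $k$ such agents $j$ have a good in $D_j\cap Z_j$, we give one to each of them. They envy nobody, and Lemma~\ref{lem:complete} finishes the proof. Otherwise, let $A$ be the set of agents $j$ who are steady in $I$ and satisfy $|D_j|\ge\omega/4$ and $D_j\cap Z_j=\emptyset$. They own at least $n\omega/8-kn\ge n\omega/16$ goods of $Z$, so $|A|\ge\omega/16\ge5u$.

\paragraph{Phase 2: Two groups with different tastes.}

\begin{lemma}\label{lem:sep}
We can find disjoint sets $P\subseteq A$ and $U\subseteq A\cup W$, with $|P|=N$ and $|U|=u$, such that $|Z_b\setminus Z_j|\ge\rho$ for all $b\in U$ and $j\in P$.
\end{lemma}
\begin{proof}
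The function $d(p,q)=|Z_p\setminus Z_q|$ satisfies the triangle inequality. On $A$, draw an arc $p\to q$ if $d(p,q)<\rho$. We are done if we find two disjoint sets of at least $u$ vertices with no arc from the first to the second.

Suppose that more than $2u$ vertices each reach fewer than $u$ vertices within $r$ steps. Take one of them that has not yet been deleted, and let $B_i$ be its out-ball of radius $i$ in the remaining graph. Since $|B_r|<u\le2^r$, some $i<r$ has $|B_{i+1}|\le2|B_i|$. Mark $B_i$, delete $B_{i+1}$, and repeat until at least $u$ vertices are marked. Before each step, fewer than $2u$ vertices have been deleted, so a starting vertex exists. At the end, fewer than $4u$ have been deleted. No arc goes from a marked vertex to an undeleted one, so we are done. The same argument applies to in-balls.

We may thus assume that some $c\in A$ has an in-ball and an out-ball of radius $r$ with at least $u$ vertices each. We may also assume that fewer than $u$ vertices lie outside its out-ball of radius $r+1$, since otherwise we are done again. Every $i$ in the latter ball satisfies
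\[
|D_i\cap Z_c|\le d(c,i)\le(r+1)\rho\le|D_i|/2 .
\]
Hence $|Z\setminus Z_c|\ge(n\omega/16-un)/2\ge n\omega/64$. Each agent of $W$ picked $\omega$ goods of $Z$, so at least $n/128\ge2u$ of them picked at least $\omega/128$ goods of $Z\setminus Z_c$. The picks in $Z$ of such an agent $b$ lie in $Z_b$, so $d(b,c)\ge\omega/128$. Choose $P$ inside the in-ball of $c$ of radius $r$, and choose $U$ among these agents $b$, avoiding $P$. By \eqref{eq:par}, for $b\in U$ and $j\in P$,
\[
d(b,j)\ge d(b,c)-d(j,c)\ge\omega/128-r\rho\ge\rho .\qedhere
\]
\end{proof}

Fix $g_j\in D_j$ for each $j\in P$. We construct disjoint sets $K_b\subseteq Z_b$, for $b\in U$, that avoid these goods and satisfy
\begin{equation}\label{eq:kit}
|K_b|\le T\qquad\text{and}\qquad|K_b\setminus Z_j|\ge V\quad\text{for all }j\in P .
\end{equation}
For each pair $(b,j)$, choose $V$ disjoint groups of $\lceil u\ln(2uNV)\rceil$ goods in $Z_b\setminus Z_j$, avoiding the $N$ fixed goods. Label each good of $Z$ independently with a uniformly random agent of $U$. A group of the pair $(b,j)$ misses the label $b$ with probability at most $1/(2uNV)$. There are $uNV$ groups, so the method of conditional expectations finds a labeling with no miss. We let $K_b$ contain one good labeled $b$ from each of the $NV$ groups of $b$.

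\paragraph{Phase 3: The allocation.}
Number the rounds of $I$ as $0,\dots,2T+1$, and let $L=\agents\setminus(P\cup U)$. Every agent $p$ receives a set $Y_p$ of $T$ goods:
\begin{itemize}
\item an agent of $L$ receives her picks from rounds $1,\dots,T$;
\item an agent of $P$ receives her picks from rounds $T+1,\dots,2T$;
\item an agent $b\in U$ receives $K_b$, filled up with her picks from rounds $T+1,\dots,2T$.
\end{itemize}
For $j\in P$, let $z_j$ be her pick in round $2T+1$. We call the $2N$ goods $g_j$ and $z_j$ the \emph{extras}.

We divide all other goods of $\goods$ by Lemma~\ref{lem:match}, with all weights equal to $1$. The singleton blocks of $L$ come first, by decreasing index. They are followed by the singleton blocks of $U$, and then by the single block $P$. The prices lie in $[0,V]$, so there is a set $S\subseteq P$ of $k$ agents, consecutive in $\prec$, whose prices differ by less than $1$. By Lemma~\ref{lem:match}(c) and integrality, $v_i(X_i)\ge v_i(X_j)$ for all $i,j\in S$.

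Each $j\in S$ receives the extra $g_j$, and each $j\in P$ after $S$ receives $z_j$. At most $2N=|U|$ extras remain. The agents of $U$, in the reverse of the order $\prec$, each take their favorite remaining extra until none is left. The bundle of $p$ consists of $X_p$, $Y_p$, and her extra, if she has one. This allocation is complete and serves $S$, so the next lemma proves Proposition~\ref{prop:int}.

\begin{lemma}
The resulting allocation is $\EF1$.
\end{lemma}
\begin{proof}
Inside $L$, the parts $X$ and $Y$ were picked in opposite orders, which gives $\EF1$. For $p\in L$ and $q\notin L$, agent $p$ envies neither $X_q$ nor $Y_q$, so it suffices to remove the extra of $q$.

Now let $p\in P\cup U$. Then $v_p(Y_p)=T\ell_p\ge v_p(Y_q)$ for all $q$, and she values every extra at most $\ell_p$. If $q$ has no extra, Lemma~\ref{lem:match}(a) suffices. If $v_p(X_p)\ge v_p(X_q)$, we remove the extra of $q$. In the remaining cases, $q\prec p$ has an extra, and $p$ and $q$ are not both in $S$. We show that $p$ has no envy outside the part $X$.

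If $p,q\in U$, then $p$ chose her extra before $q$ did. If $p\in P$ and $q\in U$, then \eqref{eq:kit} gives $v_p(Y_q)\le T\ell_p-V$, which compensates for the extra of $q$. If $p,q\in P$, then $p$ comes after $S$ and holds $z_p$, which she values $\ell_p$.
\end{proof}

\subsection{A linear approximation subject to a weaker fairness criterion}
For arbitrary additive valuations, a small multiplicative relaxation allows a much simpler algorithm.

\begin{theorem}\label{thm:eps}
For additive valuations and social impacts and any $\eps\in(0,1)$, a $(1-\eps)$-$\EF1$ allocation that is a $(2\lceil1/\eps\rceil+3)n$-approximation to $\opt$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $r=\lceil1/\eps\rceil$, and let $\Top_j$ consist of the $rn$ goods of $\goods$ that $j$ likes best (all goods, if there are fewer). From each $g\in\Delta$, owned by $j$ say, draw arcs to the other goods of $\Delta$ that are owned by $j$ or lie in $\Top_j$. By Fact~\ref{fact:color}, we find an independent set of weight at least $\delta/(2(r+1)n)$. Its goods have distinct owners. Let $S$ be the set of these owners, and give each $j\in S$ her good $g_j$. Divide the other goods by RR, with $S$ last.

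Every agent is $\EF1$ towards the agents outside $S$. An agent outside $S$ does not envy $i\in S$ once $g_i$ is removed. Consider distinct $i,j\in S$. Since $g_i\notin\Top_j$, the set $\Top_j$ has $rn$ goods, and all of them except possibly $g_j$ take part in RR. So $A_j$ contains at least $r$ goods of $\Top_j$: either her first $r$ picks, or her first $r-1$ picks and $g_j$. Therefore $v_j(g_i)\le v_j(A_j)/r$, and
\[
v_j^-(A_i)\le v_j(A_j)+v_j(g_i)\le(1+\eps)\,v_j(A_j).
\]
The allocation is thus $(1-\eps)$-$\EF1$, and Lemma~\ref{lem:reduce} gives the stated ratio.
\end{proof}

\section{Discussion}
For additive valuations and social impacts, the price of $\EF1$ is subquadratic, and it is nearly linear when the values are bounded integers. In general, it remains between $n$ and $O(n^2\log\log n/\log n)$.

Our proof shows where a further gain could come from. Proposition~\ref{prop:dich} already works for polynomially many served agents. The restriction to $k=O(\log n/\log\log n)$ comes only from the tree of Lemma~\ref{lem:tree}, which uses $k^{\Theta(k)}$ agents and $nk^{\Theta(k)}$ goods. A replacement with polynomial dependence on $k$ would give an $O(n^{2-c})$-approximation for some $c>0$. It would also be interesting to remove the logarithmic factors from Theorem~\ref{thm:int}, or to make its dependence on $V$ logarithmic.

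\begin{thebibliography}{99}
\bibitem{aziz} H.~Aziz, I.~Caragiannis, A.~Igarashi, and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.
\bibitem{barman} S.~Barman, U.~Bhaskar, and N.~Shah. Optimal bounds on the price of fairness for indivisible goods. In \emph{WINE}, 2020.
\bibitem{bei} X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong. The price of fairness for indivisible goods. \emph{Theory of Computing Systems}, 65, 2021.
\bibitem{biswas} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.
\bibitem{brustle} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.
\bibitem{bu} X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao. Fair division with allocator's preference. In \emph{WINE}, 2023. arXiv:2310.03475.
\bibitem{budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.
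\bibitem{deligkas} A.~Deligkas, E.~Eiben, T.-L. Goldsmith, D.~Knop, and \v{S}.~Schierreich. Dividing indivisible items for the benefit of all: It is hard to be fair without social awareness. In \emph{AAAI}, 2026. arXiv:2511.08160.
\bibitem{fgv} M.~Flammini, G.~Greco, and G.~Varricchio. Fair division with social impact. In \emph{AAAI}, 2025. arXiv:2412.14818.
\bibitem{leighton} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6), 1999.
\bibitem{lipton} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.
\bibitem{shapley} L.~S. Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.
\end{thebibliography}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
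Divide the remaining goods by RR in the reverse order. Both parts are $\EF1$, and for every ordered pair of agents there is no envy on at least one part. The claim follows from \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cat}]
Before each category, rotate bundles along envy cycles until none remains~\cite{lipton}. This takes polynomial time, preserves $\EF1$, and lowers no utility. Order the agents so that nobody envies an earlier agent, and let each in turn take her favorite remaining good of the category. Envy towards an earlier agent disappears when that agent's new good is removed. Envy towards a later agent does not increase. Thus $\EF1$ is preserved, and each agent gains at least her least value in the category.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Add dummy goods of value $0$ so that $n$ divides $|F|$. They are deleted at the end, which affects none of the inequalities. In each round, every block in turn takes a maximum-weight matching of all its agents to the remaining goods, where the edge $(i,g)$ has weight $\lambda_iv_i(g)$. Let $x_i^t$ be the good of $i$ in round $t$. Let $r_i^t$ be her largest value for a good left after her block's turn in that round, or $0$ if none is left.

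The weights are non-negative, so each chosen matching has maximum weight among all matchings. By linear programming duality~\cite{shapley}, the goods available at this turn have prices $p(g)\ge0$, equal to zero on unmatched goods, such that $x_i^t$ maximizes $\lambda_iv_i(g)-p(g)$ and this maximum is non-negative. Each good keeps the price of the turn in which it is taken. In particular,
\[
0\le p(x_i^t)\le\lambda_i\,(v_i(x_i^t)-r_i^t).
\]
Set $\sigma_i=\sum_t(v_i(x_i^t)-r_i^t)$ and $\pi_i=\sum_tp(x_i^t)$, so that $v_i(X_i)=\sum_tr_i^t+\sigma_i$.

For every $j$ we have $v_i(x_j^{t+1})\le r_i^t$, which gives (a). If $j$ is in a later block, then $v_i(x_j^t)\le r_i^t$, which gives (b). Summing $\lambda_iv_i(x_j^t)-p(x_j^t)\le\lambda_iv_i(x_i^t)-p(x_i^t)$ over the rounds gives (c). The displayed inequality gives the first part of (d). Finally, $r_i^t\ge v_i(x_i^{t+1})$, so the sum defining $\sigma_i$ telescopes to at most $v_i(x_i^1)$.
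\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For the first allocation, give a heaviest good to its owner and apply Lemma~\ref{lem:complete} with her last.

For the second, sort the goods of each owner by non-increasing weight and cut them into categories of $n$ goods, padding the last one with dummy goods. Apply Lemma~\ref{lem:cat} to all agents, starting from empty bundles. Every owner receives one good from each of her categories, and its weight is at least $1/n$ of the total weight of her next category. The categories other than the first ones have total weight $\opt-\delta$, which proves the bound.
\end{proof}

\end{document}
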